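# Provably Efficient Adiabatic Learning Independent of Evolution Time and System Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned force fields replace repeated ground-state calculations in adiabatic quantum-classical dynamics. The existing guarantee for this approach uses $O(\log n)$ samples on $n$ sites and, unless the learning error is assumed to have light tails, lets the error of a stable system grow as $\sqrt T$ with the evolution time. We remove both dependences. From labelled snapshots of exact trajectories, with any distribution of initial conditions, our algorithm predicts a local classical or quantum observable of a gapped lattice system at all times with error at most $\epsilon$ times the error gain of the true trajectory. Its sample complexity and running time depend on neither $n$ nor $T$. The algorithm solves linear programs that keep the prediction near local convex hulls of the data. This controls the distribution shift between training and prediction, which the earlier proof did not address. We also prove that snapshots taken uniformly over $[0,T]$ must number $\Omega(T)$, and that simultaneous accuracy on all sites without translation symmetry needs $\Omega(n)$ samples. Both rates are attained.

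---

*Introduction.*— In adiabatic quantum-classical dynamics, slow classical variables move under forces set by the instantaneous ground state of a quantum system. A machine learning (ML) model can supply these forces cheaply, and the problem is to decide how much data guarantees an accurate trajectory.

For a single ground state the theory is well developed. Huang et al. [2] proved that gapped phases are learnable. Lewis et al. [3] reached mean squared error $\epsilon$ with $\log(n)\,2^{\mathrm{polylog}(1/\epsilon)}$ samples from an arbitrary distribution, and Wanner et al. [4] removed the factor $\log n$. Onorati et al. [5] obtained pointwise bounds, which would control a stable trajectory at all times. They need samples spread over the whole parameter box, however, and trajectories do not provide such samples.

Peng, Liu, Chern and Luo [1] turned to dynamics with their provably efficient adiabatic learning (PEAL) algorithm. They assume a stability condition, the Error Bounded Property. Their main theorem states that $\log(n/\delta)\,2^{\mathrm{polylog}(1/\epsilon)}$ samples give error $O(\sqrt{T\epsilon/\eta})$ after $T$ steps, with probability $1-\eta-\delta$. Slower growth is obtained only by assuming that the trained model has sub-Gaussian or bounded errors. The proof also applies a bound valid on exact trajectories to the predicted trajectory. In control problems, this distribution shift can amplify errors exponentially even for stable systems [6]. The remedies analyzed there use well-spread or perturbed data, open-loop stability, or possibly inefficient procedures [6,7].

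In this work, we give an efficient algorithm that uses only data on exact trajectories and needs no assumption on the tails of the learning error. Its cost is independent of $n$ and $T$. Looking for a solution that stays close to the data is the principle of data-driven mechanics, due to Kirchdoerfer and Ortiz [8], and local convex combinations were brought into that method by He and Chen [9]. We build from these ideas a sequence of linear programs, and prove that it remains feasible and accurate on a lattice of any size.

*Adiabatic Dynamics and the Error Gain.*— Let $x=(Q_j,P_j)_j$ be the classical variables on a $d$-dimensional lattice of $n$ sites. We use the model of Ref. [1],

$$\hat H=\hat H_q+\sum_{\alpha,i}g_\alpha\hat O_{\alpha,i}G_{\alpha,i}(x)+H_{cl}(x),\tag{1}$$

$$\begin{aligned}\dot Q_j&=\sum_{\alpha,i}g_\alpha\langle\hat O_{\alpha,i}\rangle\,\partial_{P_j}G_{\alpha,i}+\partial_{P_j}H_{cl},\\ \dot P_j&=-\sum_{\alpha,i}g_\alpha\langle\hat O_{\alpha,i}\rangle\,\partial_{Q_j}G_{\alpha,i}-\partial_{Q_j}H_{cl}-\gamma P_j,\end{aligned}\tag{2}$$

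where $\langle\cdot\rangle$ is taken in the ground state at $(g,x)$. We abbreviate Eq. (2) as $\dot x=F(g,x)$. All interactions are smooth and of finite range. The Hamiltonian is gapped on $\mathcal X=[-2,2]^{2n}$, and exact trajectories stay in $[-1,1]^{2n}$. All vector norms are maximum norms.

**Definition 1 (Error gain).** The *defect* of a Lipschitz path $z:[0,t]\to\mathcal X$ is $\operatorname{ess\,sup}\|\dot z-F(g,z)\|$. The *error gain* $C_T$ of an exact trajectory $x$ is the least $C\ge1$ such that

$$\|z(t)-x(t)\|\le C\cdot\mathrm{defect}(z)$$

for every $t\le T$ and every such path with $z(0)=x(0)$.

Define $C_T'$ in the same way, but using only paths that solve Eq. (2) with $\langle\hat O_{\alpha,i}\rangle+e_{\alpha,i}(t)$ in place of $\langle\hat O_{\alpha,i}\rangle$, and with $\operatorname{ess\,sup}\|e\|$ in place of the defect. Thus $C'_T$ is the constant in the Error Bounded Property. The two gains are comparable for the linear and non-linear models of Ref. [1] whenever the coupling is non-degenerate, as the Holstein coupling $G_i=Q_i$ is.

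**Proposition 1.** *Suppose there is one coupling type, $G_i=G_i(Q_i)$ with $|gG_i'|\ge\kappa>0$, and $H_{cl}=\sum_iP_i^2/2M+V(Q)$. Then $C_T=\Theta(C'_T)$, with constants independent of $n$ and $T$.*

For example, damped harmonic oscillators with a weak Holstein coupling to a gapped system have bounded gain. Indeed, variation of constants gives $\sup\|z-x\|\le c\,(\mathrm{defect}(z)+|g|\sup\|z-x\|)$, and the last term is absorbed when $c|g|<1$.

Since Eq. (2) is autonomous, a bounded gain forces exponential relaxation. This allows prediction beyond the times seen in training.

**Proposition 2.** *There is a constant $L$, independent of $n$ and $T$, such that $\|\dot x(t)\|\le Le^{1-t/C_T}$ for all $t\le T$.*

Bounded gain and small regression error do not by themselves give a good prediction. Take $\ddot Q+\dot Q=-Q-\langle\hat O\rangle$ with $\langle\hat O\rangle\equiv0$, started at rest at $Q=0$. The model $\mathcal M(Q)=-\sqrt\epsilon-2Q$ has squared error $\epsilon$ on the exact trajectory. Its own trajectory solves $\ddot Q+\dot Q=Q+\sqrt\epsilon$ and reaches $Q=1/4$ at time $T=O(\log(1/\epsilon))$, although $\sqrt{T\epsilon}\to0$. The bound of Ref. [1] therefore does not follow from the regression guarantee alone, and we do not use it.

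*Provably Efficient Adiabatic Learning with Local Hulls.*— Our algorithm, *hull-PEAL*, has three steps.

(i) Data collection. Draw $N$ independent initial conditions $(g,x_0)$ from an unknown distribution $\mathcal D$. From each exact trajectory take one labelled snapshot, at a uniformly random time in a training window $[0,\tau]$.

(ii) Training. As in Ref. [3], divide the configurations of each small patch of the lattice into cells. Store one snapshot for each occupied cell.

(iii) Prediction. Extend the trajectory by one time step at a time, and at each step solve a linear program for the *entire path so far*. Every patch of the path must be close to a convex combination of nearby stored patches. The velocity at its center must be close to the same combination of stored velocities.

The mechanism is as follows. With cells of size $\rho$, the previous path is accurate to $O(C_T\rho)$, so only data within a small radius $r\gtrsim C_T\rho$ are needed. Convex interpolation at this radius has error about $r^2$, which can be made smaller than $\rho$. Every feasible path thus has defect $O(\rho)$ in the true equation, and is again accurate to $O(C_T\rho)$. The exact trajectory shows that a feasible path exists. No stability of a learned force field is needed.

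We write $\Gamma_\epsilon$ for a quantity of size $2^{O(\log^{d+1}(1/\epsilon))}$.

**Theorem 1 (Time- and size-independent adiabatic learning (Informal)).** *Fix a classical variable or a bounded $k$-local quantum observable. Take $\tau=\epsilon^{-2}$ and $N=\Gamma_\epsilon\log(2/\delta)/\eta$. With probability at least $1-\delta-\eta$, hull-PEAL predicts it on a new trajectory with error at most $C_T\,\epsilon$, simultaneously for all $T\ge0$. The whole prediction takes time $\Gamma_\epsilon$.*

The algorithm does not know $C_T$, which is the gain of the new trajectory alone. The training trajectories may be unstable, and the new coupling $g$ need not occur in the data. For bounded gain, the numbers of samples that give error $O(\epsilon)$ up to time $T$ compare as follows.

| Result | Training window | Samples |
|---|---|---|
| Ref. [1], generic case, as stated | $[0,T]$ | $\log(n/\delta)\,2^{\mathrm{polylog}(T/\eta\epsilon)}$ |
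| hull-PEAL | $[0,T]$ | $(T/\eta)\log(2/\delta)\,\Gamma_\epsilon$ |
| hull-PEAL | $[0,\epsilon^{-2}]$ | $(1/\eta)\log(2/\delta)\,\Gamma_\epsilon$ |

Translation symmetry lets all sites share their data, as in Refs. [1,10]. We can then treat the whole lattice at once, and also driven systems, which need not relax.

**Theorem 2 (All sites and driven systems (Informal)).** *For a translation-invariant Hamiltonian, the error and sample bounds of Theorem 1 hold for all sites simultaneously. Under a known external drive, $\Gamma_\epsilon\log(2/\delta)/\eta$ complete training trajectories give the same error throughout their duration, however long. Without the symmetry, $n$ times as many samples suffice.*

For degenerate couplings, $C_T'$ may be much smaller than $C_T$. The sample bound of Ref. [1] can still be improved, although we claim no running time in this case.

**Proposition 3 (Informal).** *For arbitrary couplings, $T^{d+1}\Gamma_\epsilon\log(2/\delta)/\eta$ snapshots determine a local prediction with error at most $C'_T\,\epsilon$.*

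*Lower Bounds.*— The remaining factors $T$, $n$ and $1/\eta$ in the table and in Theorem 2 are necessary.

**Theorem 3 (Informal).** *At constant accuracy and bounded gain, any learner that uses snapshots uniform on $[0,T]$ needs $\Omega(T/\eta)$ of them. Without translation symmetry, any learner that is accurate on all sites simultaneously needs $\Omega(n/\eta)$ trajectories.*

With the sampling rule of Ref. [1], the optimal dependence on time is therefore exactly linear. Concentrating the samples at early times removes it.

*Conclusion.*— Local observables of stable, gapped adiabatic dynamics can be learned from exact trajectories at a cost independent of the evolution time and the system size. The dependence on $1/\epsilon$ remains quasi-polynomial, as in Refs. [1,3–5]. Our proofs use a finite-range $H_{cl}$ and, like Ref. [3], a gap on a whole box. They do not cover gapless configurations such as the undistorted Holstein chain. We have not optimized the exponents or tested the algorithm numerically.

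---

# Supplemental Material

## I. Model and regularity of the force

The lattice $\Lambda$ is a box or torus in fixed dimension $d$, with one qubit and one pair $x_j=(Q_j,P_j)$ per site. We write $B(A,R)$ for the sites within graph distance $R$ of a set $A$, and $\|x\|_A=\max_{j\in A}|x_j|$. There are boundedly many coupling types, and $g$ ranges over a bounded box $\mathcal G$.

- **(A1)** $\hat H_q$ and $H_{cl}$ are sums of one term per site. These terms, the Hermitian operators $\hat O_{\alpha,i}$ and the functions $G_{\alpha,i}$ involve only sites within a fixed distance of their own site. The quantum terms are uniformly bounded, with $\|\hat O_{\alpha,i}\|\le1$. The classical terms and $G_{\alpha,i}$ are uniformly bounded in $C^3(\mathcal X)$.
- **(A2)** On $\mathcal G\times\mathcal X$ the ground state is unique, with gap at least $\Delta>0$.
- **(A3)** The exact trajectories considered stay in $[-1,1]^{2n}$.

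The target is a set $S$ of at most $k$ sites, not necessarily close together, and an observable $\hat\Omega$ supported on $S$ with $\|\hat\Omega\|\le1$. Constants depend only on $d,k,\gamma,\Delta,\mathcal G$ and the bounds in (A1). The letters $c,c'$ denote positive constants that may change from line to line. The learner knows these bounds, the lattice, $G_{\alpha,i}$, $H_{cl}$ and $\gamma$. It need not know the quantum operators or $\mathcal D$.

Quantum mechanics enters only through the following lemma. Its proof uses the standard Gaussian filter method [12].

**Lemma 1.** *There are constants $L\ge1$ and $\mu>0$ such that $\|F\|\le L-1$ and the following hold.*

*(a) If $(\varphi,A)$ is $(F_j,\{j\})$, $(\langle\hat O_{\alpha,j}\rangle,\{j\})$ or $(\langle\hat\Omega\rangle,S)$, then*

$$|\varphi(g,x)-\varphi(g',y)|\le L|g-g'|+L\max_i e^{-\mu\,\mathrm{dist}(i,A)}|x_i-y_i|.$$

*(b) If $v$ is supported in $B(j,R)$ with $R\ge1$, then $|\partial_v^2F_j|\le LR^{2d}\|v\|^2$.*

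**Proof.** Boundedness of $F$ follows from (A1). Let $X,Y$ be Hermitian operators of bounded norm, with supports of bounded size at distance $D$. The linear response of $\langle Y\rangle$ to the perturbation $X$ is

$$\chi=-\sum_{\nu>0}w_\nu/\omega_\nu,\qquad w_\nu=2\,\mathrm{Re}(Y_{0\nu}X_{\nu0}),$$

where $\omega_\nu\ge\Delta$ are the excitation energies. Cauchy–Schwarz gives $\sum|w_\nu|\le2\|X\|\|Y\|$, so $|\chi|\le c$.

The function $f(t)=\sum w_\nu\sin\omega_\nu t$ is the odd part of $i\langle[Y(t),X]\rangle$. For bounded finite-range interactions, the Lieb–Robinson bound [11,12] states that $\|[Y(t),X]\|\le c\min\{1,e^{-c'(D-v_0|t|)}\}$ for a constant $v_0$. For $D\ge1$, integration by parts gives

$$\int_0^\infty\mathrm{erfc}(t/\sqrt D)\sin\omega t\,dt=\frac{1-e^{-\omega^2D/4}}{\omega}.$$

Since $\mathrm{erfc}(s)\le e^{-s^2}$,

$$|\chi|\le ce^{-\Delta^2D/4}+\int_0^\infty e^{-t^2/D}|f(t)|\,dt.$$

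Splitting the integral at $t=D/2v_0$ shows that $|\chi|\le ce^{-2\mu D}$ for some $\mu>0$.

By (A1) and the product rule, $|\partial\varphi/\partial x_i|\le ce^{-2\mu\,\mathrm{dist}(i,A)}$. Summing the responses over sites gives $|\partial\varphi/\partial g_\alpha|\le c$. Integrating along a segment and using $\sum_ie^{-\mu\,\mathrm{dist}(i,A)}\le c$ proves (a).

For (b), take $\|v\|=1$. Then $\|\partial_v\hat H\|$ and $\|\partial_v^2\hat H\|$ are at most $cR^d$. Write the ground projector $\Pi$ as the integral of the resolvent over a circle of radius $\Delta/2$ about the ground energy. Differentiation gives $\|\partial_v\Pi\|\le cR^d$ and $\|\partial_v^2\Pi\|\le cR^{2d}$. These derivatives of a rank-one projector have rank at most three, so the bounds also hold in trace norm. The product rule gives (b). ∎

In particular, Grönwall's inequality gives $C_T\le e^{LT}$, so the gain is always finite.

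## II. Proof of Proposition 1

An observable error $e$ produces a defect of at most $c\operatorname{ess\,sup}\|e\|$, so $C'_T\le cC_T$.

For the converse, constants may also depend on $M$ and $\kappa$. Let $z=(Q,P)$ start at $x(0)$ and have defect $\beta$. Put $\xi=\dot Q-P/M$ and solve $\dot\zeta=-\zeta+\xi$ with $\zeta(0)=0$. Then $\|\zeta\|\le\beta$ and $\|\dot\zeta\|\le2\beta$. The path

$$\tilde z=(\tilde Q,\tilde P)=(Q-\zeta,\;P+M\zeta)$$

is within $c\beta$ of $z$ and satisfies $\dot{\tilde Q}=\tilde P/M$ exactly.

While $\tilde z$ is in $\mathcal X$, the residual of its momentum equation is at most $c\beta$ by Lemma 1(a). This residual can be written as $-gG_j'(\tilde Q_j)e_j(t)$ with $|e_j|\le c\beta/\kappa$. Hence $\|\tilde z-x\|\le c_1C_T'\beta$ up to the first exit from $\mathcal X$, for a constant $c_1$.

If $c_1C'_T\beta<1$, there is no exit by (A3), and $\|z-x\|\le cC_T'\beta$. Otherwise $\|z-x\|\le3\le3c_1C'_T\beta$. ∎

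## III. Proof of Proposition 2

We use a test function in the style of Perron [13], applied to a change of the time variable. If $F(g,x_0)=0$ there is nothing to prove. Otherwise the speed $v(t)=\|\dot x(t)\|$ is continuous, and it is positive by uniqueness of solutions.

Put $C=C_T$ and $\psi(t)=\int_0^tds/v(s)$. For small $\sigma>0$, consider the path $z(s)=x(s-\sigma\psi(s))$ on $[0,T]$. It satisfies

$$\dot z(s)-F(g,z(s))=-\sigma\,\dot x(s-\sigma\psi(s))/v(s),$$

so its defect is $\sigma+o(\sigma)$. Also $\|z(t)-x(t)\|=\sigma\psi(t)v(t)+o(\sigma)$. Letting $\sigma\to0$ in Definition 1 gives $\psi v\le C$, that is, $\psi'\ge\psi/C$ on $[0,T]$.

For $t\le C$ the claim follows from $v\le L$. For $C\le t\le T$ we have $\psi(t)\ge\psi(C)e^{t/C-1}\ge(C/L)e^{t/C-1}$. Therefore $v(t)\le C/\psi(t)\le Le^{1-t/C}$. ∎

## IV. Hull-PEAL implementation

To treat Theorem 2 at the same time, we allow $\dot x=F(g,x)+u(t)$. The drive $u$ is known, satisfies $\|u\|\le1$, and is 1-Lipschitz in time. Defects and gains then refer to this equation. Except in Theorem 5(b), $u=0$. In all cases $\|\dot x\|\le L$.

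**Parameters.** Set

$$\rho=\epsilon^5,\qquad r=\epsilon^3,\qquad h=\rho/L,\qquad t_a=ah,\qquad R=\lceil\mu^{-1}\ln(4/\rho)\rceil,\qquad B_j=B(j,R).$$

We assume $\epsilon\le\epsilon_0$, where the constant $\epsilon_0$ is small enough to ensure

$$30L\epsilon\le1,\qquad 9R^{2d}\epsilon\le2,\qquad e^{1-1/(4\epsilon)}\le\rho.\tag{S1}$$

By Lemma 1(a) and the choice of $R$,

$$|\varphi(g,x)-\varphi(g',y)|\le L|g-g'|+L\max\{\rho,\|x-y\|_{B(A,R)}\}.\tag{S2}$$

For a training window $\tau\ge1$, define

$$m=\lfloor\min\{\tau,\epsilon^{-2}\}/h\rfloor-1,\qquad b=R+\lceil\mu^{-1}(Lt_m+\ln(4/\rho))\rceil,$$

$$W_s=B(S,R+(m-s)b),\qquad I_s=B(S,(m-s+1)b).$$

There are $m$ stages. Stage $s$ has unknowns on $W_{s-1}$, imposes the dynamics on $I_s$, and keeps its result on $W_s$. Note that $B_j\subseteq W_{s-1}$ for $j\in I_s$.

**Step I: Collecting data.** Snapshot $l$ consists of $g^l$, a configuration $x^l$, and labels in $[-1,1]$ that are within $\rho$ of the values $\langle\hat O_{\alpha,i}\rangle$ and $\langle\hat\Omega\rangle$ there. Exact labels, as in Ref. [1], are a special case. Inserting the labels in Eq. (2) gives a velocity $\tilde F^l$. We take $L$ large enough that $\|\tilde F^l-F(g^l,x^l)\|\le L\rho$.

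**Step II: Training.** The *patches* are $B(S,R)$ and the sets $B_j$ with $j\in I_1$. For each patch $B$, partition the possible values of $(g,x|_B)$ into cells of diameter at most $\rho$. Store one snapshot for each occupied cell.

There are $\mathrm{poly}(1/\epsilon)$ patches, each with at most $(c/\rho)^{cR^d}$ cells. The total number of cells is therefore $K=\Gamma_\epsilon$.

**Step III: Prediction.** Given $(g,x_0)$, put $y^0(0)=x_0|_{W_0}$. At stage $s=1,\dots,m$, the previous path $y^{s-1}(a)$ is available on $W_{s-1}$ for $0\le a<s$. For $j\in I_s$ and $a<s$, let $\mathcal N_{j,a}$ be the set of stored snapshots with

$$|g^l-g|\le\rho,\qquad\|x^l-y^{s-1}(a)\|_{B_j}\le2r.$$

The unknowns are points $z_j(a)\in[-1,1]^2$ for $j\in W_{s-1}$ and $0\le a\le s$, together with a probability vector $\lambda^{j,a}$ on each $\mathcal N_{j,a}$. We require $z(0)=x_0$ on $W_{s-1}$ and, for all $a<s$ and $j\in I_s$,

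$$\|z(a)-y^{s-1}(a)\|_{W_{s-1}}\le r,\qquad\|z(a+1)-z(a)\|_{W_{s-1}}\le\rho,\tag{S3}$$

$$\Big\|z(a)-\sum_l\lambda^{j,a}_lx^l\Big\|_{B_j}\le2\rho,\tag{S4}$$

$$\Big|\frac{z_j(a+1)-z_j(a)}h-u_j(t_a)-\sum_l\lambda^{j,a}_l\tilde F^l_j\Big|\le6L\rho.\tag{S5}$$

This is a linear feasibility problem. If it has a solution, let $y^s$ be the restriction of any solution $z$ to $W_s$. Otherwise stop.

For a time $T$, put $s=\min\{\lfloor T/h\rfloor,m\}$. The classical prediction $x_{\rm ML}(T)$ is $y^s(s)|_S$. Among the stored snapshots with $|g^l-g|\le\rho$, choose the one nearest to $y^s(s)$ on $B(S,R)$. Its $\hat\Omega$ label is the quantum prediction $\Omega_{\rm ML}(T)$. A prediction that is undefined is set to zero.

## V. Proof of Theorem 1

The formal statement is as follows.

**Theorem 4 (Time- and size-independent adiabatic learning).** *Assume (A1)–(A3) and fix $S$ and $\hat\Omega$. Let $0<\epsilon\le\epsilon_0$, $0<\delta,\eta<1$ and $\tau\ge1$, and let $\mathcal D$ be arbitrary. Train hull-PEAL on*

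$$N=\Big\lceil\frac{\tau\,(K+\ln(1/\delta))}{h\eta}\Big\rceil\le\frac{\tau}{\eta}\,\Gamma_\epsilon\log\frac2\delta$$

*independent snapshots at times uniform in $[0,\tau]$. With probability at least $1-\delta$ over the data, a new $(g,x_0)\sim\mathcal D$ satisfies the following with probability at least $1-\eta$. For all $T\le\tau$,*

$$\|x_{\rm ML}(T)-x(T)\|_S\le C_T\,\epsilon,\qquad|\Omega_{\rm ML}(T)-\langle\hat\Omega\rangle(g,x(T))|\le C_T\,\epsilon.\tag{S6}$$

*If $\tau\ge\epsilon^{-2}$, then (S6) holds for all $T\ge0$. Training takes time $N\Gamma_\epsilon$ and prediction takes time $\Gamma_\epsilon$, up to factors polynomial in the bit length of an input number.*

Call a trajectory *covered* if, for every patch $B$ and every $a\le m$, some stored snapshot satisfies

$$|g^l-g|\le\rho,\qquad\|x^l-x(t_a)\|_B\le2\rho.$$

Coverage concerns only the exact trajectory, and it is the only probabilistic part of the proof.

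**Lemma 2 (Coverage).** *With probability at least $1-\delta$ over the data, a new trajectory is covered with probability at least $1-\eta$.*

**Proof.** We use the Occam argument [14]. Suppose a fixed set of cells is visited by a random snapshot with probability greater than $p$. All $N$ snapshots miss it with probability at most $e^{-pN}$. There are $2^K$ sets of cells. Hence, with probability at least $1-\delta$, a fresh snapshot visits an unoccupied cell with probability at most

$$p=\frac{K+\ln(1/\delta)}N\le\frac{h\eta}\tau.\tag{S7}$$

Suppose a trajectory is not covered, at patch $B$ and time $t_a$. It moves by at most $Lh=\rho$ during $[t_a,t_{a+1}]\subseteq[0,\tau]$. Its cell on $B$ must then be unoccupied throughout this interval. A uniformly random time falls in the interval with probability $h/\tau$. Thus $\Pr[\text{not covered}]\cdot h/\tau\le p$. ∎

The next lemma bounds the error of every feasible path. The bound does not involve the error at earlier stages, so errors do not accumulate.

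**Lemma 3 (Accuracy).** *Suppose $C_{t_s}\le C\le2/\epsilon$ and stage $s$ has a solution. Then*

$$\|y^s(a)-x(t_a)\|_{W_s}\le15LC\rho\le r\qquad(0\le a\le s).$$

**Proof.** The second inequality follows from (S1). Extend the solution $z$ by the constant values $x_0$ outside $W_{s-1}$. Let $Z(t)$ be the piecewise linear path with $Z(t_a)=z(a)$.

*The defect on $I_s$ is small.* Fix $j\in I_s$ and $a<s$, and write $\lambda=\lambda^{j,a}$. For $l\in\mathcal N_{j,a}$, let $v^l$ equal $x^l-z(a)$ on $B_j$ and vanish elsewhere. By (S3) and (S4),

$$\|v^l\|\le3r,\qquad\Big\|\sum_l\lambda_lv^l\Big\|\le2\rho.$$

The point $z(a)+v^l$ lies in $\mathcal X$ and agrees with $x^l$ on $B_j$. So (S2) and the label accuracy give

$$|\tilde F^l_j-F_j(g,z(a)+v^l)|\le3L\rho.$$

Expand $F_j(g,z(a)+v^l)$ to first order about $z(a)$ and average with weights $\lambda_l$. The averaged linear term is at most $2L\rho$ by Lemma 1(a). The remainder is at most $\tfrac12LR^{2d}(3r)^2\le L\rho$ by Lemma 1(b) and (S1). Hence

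$$\Big|\sum_l\lambda_l\tilde F^l_j-F_j(g,z(a))\Big|\le6L\rho.$$

During $[t_a,t_{a+1}]$, the path $Z$ moves by at most $\rho$ and the drive changes by at most $h$. So $F_j(g,Z)+u_j$ changes by at most $2L\rho$. Adding these bounds to (S5), we find that

$$\xi_j(t):=\dot Z_j-F_j(g,Z)-u_j$$

satisfies $|\xi_j|\le14L\rho$ for $j\in I_s$, almost everywhere on $[0,t_s]$.

*Comparison with a path on the whole lattice.* Set $\xi_j=0$ for $j\notin I_s$, and solve

$$\dot w=F(g,w)+u+\xi,\qquad w(0)=x_0.$$

Until $w$ leaves $\mathcal X$, Definition 1 gives

$$\|w(t)-x(t)\|\le14LC\rho<1.\tag{S8}$$

By (A3), $w$ cannot reach the boundary of $\mathcal X$. So (S8) holds on all of $[0,t_s]$.

*The boundary of $I_s$ has little influence.* If $I_s=\Lambda$, then $Z=w$ by uniqueness. Otherwise we use a classical light-cone estimate (cf. Ref. [15]). Put $D_j=\mathrm{dist}(j,\Lambda\setminus I_s)$ and

$$\Theta(t)=\max_je^{\mu D_j}|Z_j(t)-w_j(t)|.$$

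Terms with $j\notin I_s$ are at most $4$. For $j\in I_s$ we have $\dot Z_j-\dot w_j=F_j(g,Z)-F_j(g,w)$. Lemma 1(a) and the inequality $D_j-\mathrm{dist}(i,j)\le D_i$ give $e^{\mu D_j}|\dot Z_j-\dot w_j|\le L\Theta$. Therefore $\Theta(t)\le4+L\int_0^t\Theta$, and $\Theta(t)\le4e^{Lt}$.

For $j\in W_s$ we have $D_j\ge b-R$, so

$$|Z_j(t)-w_j(t)|\le4e^{Lt_m-\mu(b-R)}\le\rho.\tag{S9}$$

Adding (S8) and (S9) proves the lemma. ∎

**Lemma 4 (Feasibility).** *If the trajectory is covered, $s\le m$ and $C_{t_s}\le2/\epsilon$, then stages $1,\dots,s$ all have solutions.*

**Proof.** The gain is nondecreasing in time, so we may use induction on $s$. By Lemma 3, $y^{s-1}(a)$ is within $r$ of $x(t_a)$ on $W_{s-1}$ for all $a<s$. For $s=1$ this holds by definition.

We check that $z(a)=x(t_a)$ is a solution. It lies in the unit box by (A3), and it satisfies (S3) because $Lh=\rho$.

For each $j$ and $a$, put all the weight on a snapshot $l$ supplied by coverage. On $B_j$ this snapshot is within $2\rho+r\le2r$ of $y^{s-1}(a)$. It therefore belongs to $\mathcal N_{j,a}$, and (S4) holds.

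By (S2) and the label accuracy, $|\tilde F_j^l-F_j(g,x(t_a))|\le4L\rho$. The difference quotient of $x_j$ over $[t_a,t_{a+1}]$ is within $2L\rho$ of $F_j(g,x(t_a))+u_j(t_a)$. This gives (S5). ∎

**Proof of Theorem 4.** By Lemma 2, it suffices to prove (S6) for a covered trajectory. Fix $T$ and put $C=C_T$. If $C>2/\epsilon$, then (S6) holds because all true and predicted values lie in $[-1,1]$.

Suppose $C\le2/\epsilon$, and let $s=\min\{\lfloor T/h\rfloor,m\}$. Since $t_s\le T$, Lemmas 3 and 4 show that $y^s$ exists and

$$\|y^s(s)-x(t_s)\|_{B(S,R)}\le15LC\rho.$$

If $T\le\min\{\tau,\epsilon^{-2}\}$, then $T-t_s\le2h$, so $\|x(T)-x(t_s)\|\le2\rho$. In the remaining case both $T$ and $\tau$ are at least $\epsilon^{-2}$. Then $s=m$ and $t_m\ge\epsilon^{-2}/2$. Proposition 2 and (S1) give

$$\|x(T)-x(t_m)\|\le LCe^{1-t_m/C}\le LCe^{1-1/(4\epsilon)}\le LC\rho.$$

In both cases $\|y^s(s)-x(T)\|_{B(S,R)}\le17LC\rho\le C\epsilon$. This is the first bound in (S6).

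By coverage, the snapshot chosen for $\Omega_{\rm ML}(T)$ is within $15LC\rho+2\rho\le17LC\rho$ of $y^s(s)$ on $B(S,R)$. It is therefore within $34LC\rho$ of $x(T)$ there. By (S2) and (S1), its label differs from $\langle\hat\Omega\rangle(g,x(T))$ by at most

$$\rho+L\rho+34L^2C\rho\le36L^2C\rho\le C\epsilon.$$

Finally, training reads only $\mathrm{poly}(1/\epsilon)$ sites of each snapshot. Prediction solves $\mathrm{poly}(1/\epsilon)$ linear programs of size $K\,\mathrm{poly}(1/\epsilon)$, each in polynomial time. ∎

*Remark.* Consider a sum $\sum_\nu c_\nu\hat\Omega_\nu$ of such observables with $\sum|c_\nu|\le1$, each term labelled separately. Apply the theorem to each term, with both failure probabilities equal to $\epsilon\eta\delta/2$. The total weight of the failing terms has mean at most $\epsilon\eta\delta$. Two applications of Markov's inequality give error $3C_T\epsilon$ with the original failure probabilities. The sample size is still independent of $n$ and $T$.

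## VI. Proof of Theorem 2

Let $\hat\Omega_1,\dots,\hat\Omega_n$ have norm at most one and supports $S_j$ of size at most $k$. Call the problem *symmetric* if $\Lambda$ is a torus, the terms of Eq. (1) are translation invariant, and the $\hat\Omega_j$ are the translates of one observable. Neither $\mathcal D$ nor the drive needs any symmetry. Put $n_*=1$ in the symmetric case and $n_*=n$ otherwise.

**Theorem 5 (All sites and driven systems).** *Assume (A1)–(A3). With the probabilities of Theorem 4, the bounds (S6) hold simultaneously for all sites and all $\hat\Omega_j$ in each of the following settings.*

*(a) There is no drive, the data are $n_*\Gamma_\epsilon\log(2/\delta)/\eta$ snapshots from $[0,\epsilon^{-2}]$, and $T$ ranges over $[0,\infty)$.*

*(b) The triple $(g,x_0,u)$ is drawn from $\mathcal D$, the data are $n_*\Gamma_\epsilon\log(2/\delta)/\eta$ trajectories labelled at all times $t_a\le\tau$, and $T$ ranges over $[0,\tau]$.*

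*Prediction takes time $\mathrm{poly}(n)\Gamma_\epsilon$ in (a) and $\mathrm{poly}(n,\tau)\Gamma_\epsilon$ in (b).*

**Proof.** Run the algorithm with $W_s=I_s=\Lambda$, using all patches $B_j$ and $B(S_j,R)$. There are at most $n\Gamma_\epsilon$ cells. In the symmetric case, any translate of a labelled snapshot is correctly labelled. We then store all translates and identify cells related by translation. In both cases $K\le n_*\Gamma_\epsilon$. The proof of Theorem 4 now gives (a) unchanged.

For (b), set $m=\lfloor\tau/h\rfloor$. In the Occam argument, treat a whole trajectory as one sample, which visits all the cells it meets at $t_0,\dots,t_m$. There are still only $2^K$ sets of cells. With probability at least $1-\delta$, a new trajectory thus meets an unoccupied cell with probability at most $(K+\ln(1/\delta))/N\le\eta$. If it meets none, it is covered.

Lemmas 3 and 4 include the drive, and with $I_s=\Lambda$ they place no restriction on $m$. The last part of the proof of Theorem 4 applies with $T-t_s\le h$, so Proposition 2 is not needed. ∎

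## VII. Proof of Proposition 3

The formal claim is this. Under (A1)–(A3), given $\tau^{d+1}\Gamma_\epsilon\log(2/\delta)/\eta$ snapshots from $[0,\tau]$, some predictor satisfies (S6) for all $T\le\tau$ with $C'_T$ in place of $C_T$. The probabilities are those of Theorem 4.

**Proof.** Let $I=B(S,c_2(\tau+R))$ for a large constant $c_2$. Let $I^+$ be the set of sites whose observables enter Eq. (2) on $I$. Use the patches $B(S,R)$ and $B_i$ for $i\in I^+$, and put $m=\lfloor\tau/h\rfloor-1$. Then $K\le\tau^d\Gamma_\epsilon$, and Lemma 2 applies with the stated sample size. On a covered trajectory, each patch is within $4\rho$ of a stored patch with $|g^l-g|\le\rho$ at every time $t\le\tau$.

Let $z$ be a Lipschitz path in $[-1,1]^{2n}$ starting at $x_0$, and let $o_{\alpha,i}(t)$ be measurable functions. Call $(z,o)$ *admissible* if two conditions hold on $[0,\tau]$.

1. At the sites of $I$, the path $z$ solves Eq. (2) with $o$ in place of $\langle\hat O\rangle$.
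2. For every $t$, $\alpha$ and $i\in I^+$, some stored snapshot with $|g^l-g|\le\rho$ and $\|x^l-z(t)\|_{B_i}\le4\rho$ has its $\hat O_{\alpha,i}$ label within $6L\rho$ of $o_{\alpha,i}(t)$.

Admissibility depends only on what the learner knows. By (S2), a covered exact trajectory with its true observables is admissible. The predictor chooses any admissible pair, and outputs $z(T)|_S$ and the nearest $\hat\Omega$ label as before.

We may assume $C_T'\le2/\epsilon$. Put $e=o-\langle\hat O\rangle(g,z)$ on $I^+$ and $e=0$ elsewhere. By (S2), $\|e\|\le12L\rho$. Let $w$ solve Eq. (2) on the whole lattice from $x_0$, with observable error $e(t)$. As in (S8), $w$ stays in $\mathcal X$ and $\|w-x\|\le12LC'_T\rho$ up to time $T$.

On $I$, the paths $z$ and $w$ solve the same equation. Its right-hand side obeys Lemma 1(a) with a larger constant. The argument for (S9) therefore gives $\|z-w\|_{B(S,R)}\le\rho$ when $c_2$ is large enough. Hence $\|z(T)-x(T)\|_{B(S,R)}\le13LC_T'\rho$.

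The nearest stored snapshot is then within $30LC_T'\rho$ of $x(T)$ on $B(S,R)$. By (S2), its label has error at most $32L^2C'_T\rho\le C_T'\epsilon$. ∎

## VIII. Proof of Theorem 3

**Theorem 6 (Lower bounds).** *There are a constant $t_*$ and a class of systems and distributions satisfying (A1)–(A3), with $C_T$ bounded uniformly in $n$ and $T$, such that the following hold for $\tau\ge t_*$ and $\eta\le1/8$. Consider a learner that, on every instance and with probability at least $3/4$, predicts all positions $Q_j(\tau)$ within $1/3$ for a set of initial conditions of probability at least $1-\eta$.*

*(a) If it uses $N$ independent snapshots uniform on $[0,\tau]$, then $N\ge\tau/(8t_*\eta)$, even for $n=1$.*

*(b) If it uses $N$ complete labelled trajectories, then $N\ge5n/(128\eta)$.*

As in Ref. [1] and Section IV, a snapshot records neither its time nor its initial condition.

**Proof.** Take one site with $\hat H_q=-\sigma^z$, $\gamma=1$ and

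$$H_{cl}=P^2/2+V(Q),\qquad V(Q)=\tfrac14\big(Q^2-\tfrac14\big)^2.$$

Let $G$ be smooth and supported in $(-\tfrac14,\tfrac14)$, with $G(0)G'(0)>0$. Use two coupling types $G_\pm(Q)=G(\pm Q)$ of equal strength $g$. In system $\theta\in\{+,-\}$, set $\hat O_\theta=\sigma^x$ and $\hat O_{-\theta}=0$. The gap is at least $2$. By the Hellmann–Feynman theorem, Eq. (2) becomes

$$\ddot Q+\dot Q=-E_\theta'(Q),\qquad E_\theta(Q)=V(Q)-\sqrt{1+g^2G(\theta Q)^2}.$$

For $|Q|\ge1/4$, the two systems have the same forces, ground states and labels.

For a small fixed $g>0$, $E_+'$ is negative on $[0,\tfrac12)$ and positive on $(\tfrac12,\infty)$. Let $x^\theta(t)$ start at rest at the origin in system $\theta$. Along $x^+$, the energy $P^2/2+E_+(Q)$ is below $E_+(0)$ for all $t>0$. This forces $0<Q<1$ and $P^2/2\le1/64$. By LaSalle's principle, $x^+$ converges to $(\tfrac12,0)$. Also $x^-=-x^+$. Choose $t_*$ so that $Q^+(t)\ge2/5$ for all $t\ge t_*$.

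The limit is linearly stable, so the flow contracts near it in a suitable quadratic norm. For small defects, Grönwall's inequality bounds the error until the trajectory enters this neighborhood, and contraction bounds it afterwards. For larger defects, boundedness of $\mathcal X$ suffices. Thus $\sup_TC_T<\infty$ for $x^\pm$. The same holds for their shifts by $t_*$, for the equilibrium, and for uncoupled copies of these trajectories.

(a) In system $\theta$, let $\mathcal D_\theta$ put mass $2\eta$ at the origin, mass $2\eta$ at $x^{-\theta}(t_*)$, and the rest at $(\tfrac12,0)$. The second trajectory is $x^{-\theta}(t_*+t)$, since it stays in the region where the systems agree.

The two snapshot distributions share the mass $1-4\eta$ at equilibrium. They also share both arcs $x^\pm([t_*,\tau])$, each with density $2\eta/\tau$ in time. Their total variation distance is therefore at most $4\eta t_*/\tau$, and at most $4N\eta t_*/\tau$ for $N$ snapshots.

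A successful learner must be accurate from the origin, which has mass greater than $\eta$. The sign of its prediction then identifies $\theta$. Doing so with probability $3/4$ in both systems requires total variation at least $1/2$. This proves (a).

(b) Take $n$ uncoupled sites with independent uniform signs $\theta_j$. With probability $8\eta$, the initial condition has one uniformly chosen site at the origin and all others at $(\tfrac12,0)$. Otherwise every site starts at $(\tfrac12,0)$.

Let $f$ be the fraction of sites $j$ for which the learner fails when $j$ starts at the origin. A given site starts there in some training trajectory with probability at most $8\eta N/n$. If it never does, the data are independent of $\theta_j$, and the learner fails with probability at least $1/2$. Hence

$$\mathbb Ef\ge\tfrac12\,(1-8\eta N/n).$$

Success requires $f\le1/8$, so $\mathbb Ef\le\tfrac34\cdot\tfrac18+\tfrac14=\tfrac{11}{32}$. The two inequalities give $N\ge5n/(128\eta)$. ∎
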